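# A Tight Plaintext Bound for Stream Aggregation with Fast Encryption in Generic Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

In the private stream aggregation scheme of Shi, Chan, Rieffel, Chow and Song, the aggregator recovers a sum by searching for a discrete logarithm. A group element therefore carries only logarithmically many plaintext bits. We ask whether a better use of the same group could carry more.

Consider any stateless scheme for $n$ participants and unboundedly many time periods that resists $n-2$ corruptions. Suppose it uses a random oracle and generic groups of large prime order $p$, with or without a pairing, whose elements are encoded in $w\ge 2\log p$ bits. We prove that if encryption makes $q\le (n-1)/100$ oracle queries and outputs $B$ bits, then the plaintext carries $O(1+\min\{q,B/w\}\log T)$ bits. Here $T\ge n^2$ bounds the queries of setup and decryption. Keys may have any polynomial length, and algorithms may compute arbitrarily on encodings. For vector plaintexts, repeating the original scheme meets the bound up to a constant factor. The bound fails once $n$ queries per encryption are allowed.

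## 1 Introduction

Private Stream Aggregation (PSA), introduced by Shi *et al.* [20], lets each of $n$ participants send one ciphertext per time period to an aggregator, who learns only the sum of the plaintexts. In their construction, participant $i$ encrypts $x$ at time $t$ as $g^xH(t)^{s_i}$. The masks cancel, and the aggregator searches for the exponent of $g^{\sum x_i}$. With $T$ group operations it recovers about $2\log T$ bits, however long a group element is.

Shi *et al.* proposed looking for larger plaintext spaces in bilinear groups, Paillier groups and lattices. The last two suggestions succeeded [15, 10]. We ask whether leaving prime-order groups was necessary:

*Can any scheme with comparably cheap encryption put more than $O(\log T)$ bits of a sum into each group element?*

The hardness of discrete logarithms does not answer this, because a scheme need not put its plaintext in the exponent. Hashing removes the same restriction from ElGamal encryption. Distributed discrete logarithms give rate-one two-party protocols from the Diffie-Hellman assumption [4, 8]. Even PSA has rate-one solutions if each participant computes a separate mask for every other participant [5, 16].

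### 1.1 Contributions

**A tight bound.** We answer the question negatively in Shoup's generic group model [21], with encodings of $w\ge2\log p$ bits and the security notion of [20]. A scheme for $m$-bit plaintexts, $m\ge4$, must do one of two things:

- make $\Omega(n)$ oracle queries per encryption, as pairwise masking does; or
- send $\Omega(mw/\log T)$ bits and make $\Omega(m/\log T)$ queries per encryption, as repetition of the scheme of [20] does.

An exponentiation counts as one query. The model permits hashing and truncating group elements, so it captures the two-party techniques above. The bound also holds with pairings.

**A simulation of decryption.** We show that, for two suitably chosen participants, generic decryption can be simulated by an ordinary conversation between two independent parties. The conversation reveals the adversary's view and only $O(\log T)$ further bits for each group element that the two ciphertexts convey. The theorem follows because independent parties cannot reveal their sum in a conversation without revealing the summands.

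### 1.2 Applications

Let $p=2^{\Theta(\lambda)}$, let all algorithms run in time polynomial in $\lambda$, and assume the model and the query bound above.

**Large integers.** A scheme whose ciphertext is as long as a constant number of group elements supports the range $\{0,\dots,\Delta\}$ only for polynomial $\Delta$. Generic bilinear groups thus do not remove the restriction in [20] at comparable cost.

**Histograms and other vectors.** Packing many values together does not help. The ratio of plaintext length to ciphertext length remains $O(\log\lambda/\lambda)$.

**Functional encryption.** Multi-client functional encryption for inner products [6] gives PSA through the key for the all-ones vector, so it obeys the same bound.

## 2 Related Work

**Constructions.** Joye and Libert [15] obtain large plaintexts from composite residuosity, where a subgroup has easy discrete logarithms. Benhamouda, Joye and Libert [2] place that scheme and Diffie-Hellman schemes in one framework. Ernst and Koch [10] use key-homomorphic pseudorandom functions, instantiated with lattices. Pairwise masking goes back to Chaum [5], and was applied to metering by Kursawe, Danezis and Kohlweiss [16].

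**Removing random oracles.** Learning the likely queries of honest parties is the method of Impagliazzo and Rudich [14] and of Barak and Mahmoody [1]. Haitner, Omri and Zarosim [11] and Mahmoody, Maji and Prabhakaran [17] use it to remove random oracles from two-party protocols. Boneh *et al.* [3] use compromised keys to learn the queries that matter for another key. Section 5 builds on these ideas. Our oracle cannot be removed entirely, since it does enable secure aggregation, so we must measure how much it contributes. The counting in Section 6 is in the spirit of zero-pattern bounds for polynomials [13, 18].

**Most closely related work.** Shoup's bound [21] shows that the particular ciphertexts of [20] are slow to decrypt. Dinur, Keller and Klein [7] bound the accuracy of generic two-party distributed discrete logarithms. Dujmovic and Hajiabadi [9] bound the number of public-key operations in private information retrieval. Hajiabadi *et al.* [12] separate private-key inner-product encryption from random oracles. We know of no earlier bound on plaintext size or ciphertext length for arbitrary PSA schemes in generic groups.

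## 3 Problem Definition

Logarithms are to base 2. Plaintexts lie in a finite subset $\mathcal D$ of an abelian group, which is fixed independently of the oracles. We measure plaintext length by
$$m:=\log\frac{|\mathcal D|^2}{|\mathcal D+\mathcal D|}.$$
If $\mathcal D$ is a group, then $m=\log|\mathcal D|$. If $\mathcal D=\{0,\dots,\Delta\}^k\subset\mathbb Z^k$, then $m\ge k(\log(\Delta+1)-1)$. Any noise added for differential privacy is regarded as part of the plaintext.

A PSA scheme consists of three randomized algorithms.

- $\mathsf{Setup}$ outputs an aggregator key $\mathsf{sk}_0$ and participant keys $\mathsf{sk}_1,\dots,\mathsf{sk}_n$. Public parameters are included in every key.
- $\mathsf{Enc}(\mathsf{sk}_i,t,x)$ outputs a $B$-bit ciphertext for a period $t\in\mathbb N$ and a plaintext $x\in\mathcal D$. It keeps no state.
- $\mathsf{AggrDec}(\mathsf{sk}_0,t,c_1,\dots,c_n)$ outputs the sum of the plaintexts.

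For every period and all plaintexts, decryption must be correct with probability at least $0.99$ over the oracles and all coins.

**Generic groups.** There is either one group of prime order $p$, or groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of order $p$ with a pairing, possibly with $\mathbb G_1=\mathbb G_2$. Each group has a random injective encoding into $\{0,1\}^w$. The encoding of an element is its *label*. One query returns any one of the following:

- the label of a generator;
- the label of $u^\alpha v^\beta$, given labels of $u,v$ and scalars $\alpha,\beta$;
- the label of the pairing of two labelled elements;
- a random-oracle hash of a string into one of the groups;
- a random-oracle hash of a string to a bit string of a fixed length, which may be large.

A query names the groups involved, and returns $\bot$ if given an invalid label. All other computation is free, for the scheme and for the adversary.

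**Parameters.** $\mathsf{Enc}$ makes at most $q$ queries. $\mathsf{Setup}$ and $\mathsf{AggrDec}$ make at most $T$ queries each. The integer $\kappa$ bounds the number of coins of $\mathsf{Setup}$ and the length of an oracle answer.

## 4 Formal Privacy Notion and Main Theorem

We need only the following special case of the encrypt-once aggregator-oblivious game of [20].

**Compromise.** The adversary names two honest participants and receives all other keys, including $\mathsf{sk}_0$.

**Queries.** In each period before some period $t$, it obtains one ciphertext of a chosen plaintext from each honest participant.

**Challenge.** It submits two pairs of plaintexts with equal sums. One pair, chosen at random, is encrypted by the honest participants for period $t$. The adversary wins if it identifies that pair.

**Theorem 1.** *Suppose that $1\le q\le (n-1)/100$, $T\ge n^2$, $w\ge2\log p$ and $p\ge\kappa^2T^{26}$. Let*
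$$r:=\min\{2q,\ \lfloor 16B/w\rfloor\}.$$
*If $m\ge 25r\log T+3$, then an adversary making at most $\kappa T^{12}$ oracle queries wins with probability greater than $3/4$.*

We have not optimized the constants. The hypotheses imply $T\ge10^4$ and $nq\le T$, which we use freely. Sections 5 and 6 give the proof.

**The bound is tight.** In the model without a pairing, run the scheme of [20] on $k\le(n-1)/200$ coordinates, hashing $(t,l)$ for coordinate $l$. Take $\Delta=\lfloor\sqrt T\rfloor$. Then $q=2k$, $B=kw$ and $m\ge k(\frac12\log T-1)$. Baby-step giant-step search decrypts with at most $4k\sqrt T\le T$ queries. Security follows from [20, Theorem 1], a hybrid over the coordinates, and the generic hardness of Decisional Diffie-Hellman [21].

**The restriction on $q$ is necessary.** Give each pair of parties, including the aggregator, a common key. Hashing that key with $t$ gives a mask, which one party adds and the other subtracts. For $\mathcal D=\mathbb Z_{2^m}$, this standard scheme has $B=m$ and $q=n$.

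## 5 Separating Two Honest Participants

### 5.1 Intuition

The adversary leaves participant $n$ and a random participant $j$ honest. It runs participants $1,\dots,j-1$ in order, many times each, to discover their likely queries. At most $q$ participants can be the first to discover a query made by participant $n$. Hence $j$ is unlikely to share any undiscovered query with $n$.

We will need such sharing to be much less likely than $1/T$, outside one event of small constant probability. Rerunning a participant with fresh coins is not enough, because it may derive its randomness from the oracle. The adversary therefore rehearses encryptions with invented oracle answers. A warm-up first identifies the long-term answers that must not be invented.

### 5.2 Symbolic Oracles

Give each input to a hash into a group its own indeterminate. A *point* is either a group together with a polynomial over $\mathbb Z_p$ in these indeterminates, or an input to the hash with bit-string outputs. A uniformly random function $R$ assigns each point its label or hash value. We call both kinds of value labels.

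Each run of an algorithm keeps a *dictionary* from labels to points, in which earlier entries take priority. A query looks up its input labels and returns $\bot$ if one is missing. Otherwise it computes the resulting point $z$, returns $R(z)$ and records the entry. We say that the run *touches* $z$. $\mathsf{Setup}$ starts with an empty dictionary, and an encryption starts with the final dictionary of $\mathsf{Setup}$.

### 5.3 The Experiment

Let $N:=T^5$ and $\tau:=\kappa T^5$. Run $\mathsf{Setup}$ and choose $j$ uniformly from $[n-1]$.

**Warm-up.** Each participant $u\le j$ encrypts $T^2$ times, with independent uniform periods in $[\tau]$ and uniform plaintexts. Let $\Lambda_u$ be the set of points touched in the warm-ups of participants $1,\dots,u$.

Then perform the following round for each $t\in[\tau]$, with fresh coins.

1. **Rehearsals.** Set $E_0:=\emptyset$. For $u=1,\dots,j-1$, let
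$$P_u:=\{\text{points touched by }\mathsf{Setup}\}\cup\Lambda_u\cup E_{u-1}.$$
Run participant $u$'s encryption for period $t$ on $N$ uniform plaintexts, each time starting with the dictionary of $P_u$. A point of $\Lambda_u\cup E_{u-1}$ is answered with its true label. Any other point is answered with a random *dummy*, which is reused only within that rehearsal. Add all touched points to $E_{u-1}$ to form $E_u$, and record their true labels.

2. **Honest encryptions.** Participants $n$ and $j$ encrypt independent uniform plaintexts $x$ and $y$.

3. **Completion.** The other $n-2$ participants encrypt uniform plaintexts. Then $\mathsf{AggrDec}$ runs, starting with the dictionaries of $\mathsf{Setup}$ and of these $n-2$ encryptions. It seeks a missing label in the dictionary of participant $n$'s encryption, and then in that of participant $j$'s. A label found there is copied and called an *import*.

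We use three records.

- $W$ consists of $j$ and the periods, plaintexts and coins of the warm-ups.
- $S$ consists of the coins of $\mathsf{Setup}$ and all oracle answers in $\mathsf{Setup}$ and the warm-ups. Its entropy is at most $2\kappa T^3$ bits.
- $V_t$ consists of the two honest ciphertexts and all coins, plaintexts, dummies and true answers in steps 1 and 3 of round $t$.

An adversary who holds all keys except $\mathsf{sk}_j,\mathsf{sk}_n$ and receives the honest ciphertexts can produce $W$ and $V_t$ with the real oracles. In a rehearsal, it replaces dummies by their true labels before forwarding a query. It tests membership in $\Lambda_u\cup E_{u-1}$ by comparing labels or hash inputs. It cannot execute the warm-up of $j$, but no round depends on that warm-up. The whole experiment makes at most $\kappa T^{12}$ queries.

The next two lemmas are proved in Appendix A.

**Lemma 1.** *The symbolic and real experiments can be coupled so that the following holds except with probability $1/T$. They produce the same strings, no two independently drawn group labels or group dummies coincide, and no rejected string is a valid label.*

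**Lemma 2.** *A given round has more than $r$ imports with probability at most $2/T$.*

### 5.4 Independence

From now on we study a single round of the symbolic experiment, with $t$ uniform in $[\tau]$. Let $\mathcal P$ consist of $t$, $W$, $S$ and the record of step 1. It determines all keys, the set $P:=P_j$, and $R$ on $P$. Given $\mathcal P$, the other values of $R$ are uniform.

Call the honest runs of participants $n$ and $j$ Alice and Bob. Let $Q_A$ and $Q_B$ be the sets of points outside $P$ that they touch. In the *decoupled* experiment, they receive independent answers outside $P$, and so are independent given $\mathcal P$. Each separately keeps its original joint distribution with $\mathcal P$. The original and decoupled runs can be coupled to agree unless $Q_A\cap Q_B\neq\emptyset$.

**Lemma 3.** *In the decoupled experiment there are events $G_A$, determined by $\mathcal P$ and Alice's run, and $G_B$, determined by $\mathcal P$ and Bob's run, such that*
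$$\Pr[\neg G_A]\le0.02,\qquad \Pr[\neg G_B]\le 2/T,\qquad \Pr[G_A,\ G_B,\ Q_A\cap Q_B\ne\emptyset]\le T^{-4}.$$

*Proof.* For the analysis, continue the warm-ups and rehearsals through $u=n-1$. This continued process and Alice's run are independent of $j$.

Call $z\notin P$ *heavy* if, given $\mathcal P$, a rehearsal of participant $j$ touches $z$ with probability at least $1/N$. Let $G_A$ be the event that $Q_A$ contains no heavy point.

Given $\mathcal P$, the points touched in the $N$ rehearsals of $j$ do not depend on $R$ outside $P$. They are therefore independent of Alice's run. If $G_A$ fails, then $E_j\setminus E_{j-1}$ contains a point touched by Alice with probability at least $1-(1-1/N)^N\ge1/2$. The sets $E_u\setminus E_{u-1}$ are disjoint, so at most $q$ of them contain such a point. Hence $\Pr[\neg G_A]\le2q/(n-1)\le0.02$.

Let $G_B$ be the event that both of the following hold:

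- Bob touches no point of $\mathsf{Setup}$ outside $\Lambda_j$.
- His lookups would have the same results had he started with the dictionary of $P$.

Given $j$, $R$ and the run of $\mathsf{Setup}$, Bob's run and his $T^2$ warm-up runs are independent and identically distributed. At most $T$ of these runs touch a point of $\mathsf{Setup}$ that none of the others touches. So the first condition fails with probability at most $T/(T^2+1)$. The second fails with probability at most $1/T$, by Lemma 1.

Given $\mathcal P$, each run satisfying $G_B$ has the same probability for Bob as for a rehearsal of $j$. Thus $\Pr[G_B,\ z\in Q_B\mid\mathcal P]<1/N$ whenever $z$ is not heavy. Independence and a union bound over $Q_A$ bound the last probability by $q/N\le T^{-4}$. □

## 6 Simulating Decryption

### 6.1 Intuition

Make $\mathcal P$ public. This is only a device of the analysis, and the adversary's queries do not depend on it. Every point in the completion step is now a known polynomial in Alice's and Bob's imports.

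The difficulty is an equality that involves both parties, such as a successful step in a discrete-logarithm search. To predict these equalities, each party publicly confirms or denies every equation that its own imports are reasonably likely to satisfy. Afterwards each equality is either certain or very unlikely. A confirmation lowers the dimension of a variety, so there are at most $r$ confirmations.

### 6.2 Algebraic Preliminaries

Let $F$ be the algebraic closure of the field of rational functions over $\mathbb Z_p$ in the indeterminates of Section 5.2. It is countable.

**Fact 1** (Bézout inequality; see [13]). *Let $Y\subseteq F^k$ be an irreducible variety, and let $f$ be a polynomial of degree at most $d$ that does not vanish identically on $Y$. The irreducible components of $Y\cap\{f=0\}$ have dimension $\dim Y-1$, and their degrees sum to at most $d\deg Y$.*

Also, $Y\times F$ is irreducible, has dimension $\dim Y+1$, and has the same degree as $Y$.

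### 6.3 The Conversation

Start from the decoupled experiment. Alice and Bob publish their ciphertexts, and the completion step is executed in public. It makes at most $2T$ queries.

Let $\mathbf a$ and $\mathbf b$ be the vectors of polynomials imported so far from Alice and from Bob, viewed as vectors over $F$. Each is known to its owner. The parties maintain public irreducible varieties $Y_A\ni\mathbf a$ and $Y_B\ni\mathbf b$, initially the one-point space $F^0$. The public dictionary records each point as an expression $f(\mathbf a,\mathbf b)$ of degree at most 2. Inputs to the bit-string hash count as constants, and only points of the same type are compared.

Let $M:=T^9$. Each query is handled in three steps.

**Import.** For a label missing from the dictionary of $\mathsf{AggrDec}$, ask Alice and then Bob whether it is in theirs. On the first yes, append its point to that party's vector without revealing it, and replace that party's variety $Y$ by $Y\times F$. If a label remains missing, answer the query with $\bot$.

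**Test.** Suppose some polynomial $h$ over $F$ of degree at most 2 does not vanish identically on $Y_A$, and yet
$$\Pr[h(\mathbf a)=0\mid\text{transcript so far}]\ge 1/M.$$
Take the first such $h$ in a fixed enumeration, and ask Alice whether $h(\mathbf a)=0$. If so, she names the first irreducible component of $Y_A\cap\{h=0\}$ containing $\mathbf a$, and it replaces $Y_A$. Repeat until no such $h$ remains. Then do the same for Bob.

**Answer.** Let $f$ express the queried point. A party who is *asked* returns its label for the point if the point is in its set $Q_A$ or $Q_B$. Otherwise it returns a fresh random string. It does not say which case occurred. Apply the first rule that fits.

1. If $f$ agrees on $Y_A\times Y_B$ with a point of $P$, or with the expression of an earlier completion query, repeat that label.
2. If $f$ is a constant $z$ on $Y_A\times Y_B$, compute
$$p_A:=\Pr[G_A,\ z\in Q_A\mid\text{transcript so far}]$$
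and likewise $p_B$. Ask the party with the larger value, breaking ties in favor of Alice.
3. If $f$ depends on only one party's variables on $Y_A\times Y_B$, that party can compute the point. Ask that party.
4. Otherwise, return a fresh public random string.

The conversation aborts if it reaches $r+1$ imports or $T^{12}$ yes/no questions. Its transcript includes $\mathcal P$. A finished transcript determines a record of the same form as $V_t$.

Every message depends only on the preceding transcript and the sender's private state. Therefore **Alice's and Bob's states are independent given any prefix of the transcript**. In particular, Bob's tests do not change Alice's conditional distribution.

**Lemma 4.** *The conversation can be coupled with the round so that, except with probability $0.03$, it finishes and both have the same $(\mathcal P,x,y,V_t)$.*

*Proof.* Condition on the transcript just before an Answer step. We first prove two claims about a polynomial $f$ of degree at most 2.

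(i) *If $f$ does not vanish identically on $Y_A\times Y_B$, then $\Pr[f(\mathbf a,\mathbf b)=0]\le2/M$.*

Choose $a_0\in Y_A$ such that $f(a_0,\cdot)$ does not vanish identically on $Y_B$. Since testing has ended, $f(a_0,\mathbf b)=0$ has probability below $1/M$. For every other value of $\mathbf b$, the polynomial $f(\cdot,\mathbf b)$ does not vanish identically on $Y_A$. By independence, it vanishes at $\mathbf a$ with probability below $1/M$.

(ii) *If $f$ depends on Alice's variables on $Y_A\times Y_B$, then $\Pr[f(\mathbf a,\mathbf b)\in Q_B]\le(q+1)/M$. The symmetric statement also holds.*

Choose $a_0,a_1\in Y_A$ such that $f(a_0,\cdot)-f(a_1,\cdot)$ does not vanish identically on $Y_B$. Except with probability $1/M$, this difference is nonzero at $\mathbf b$, so $f(\cdot,\mathbf b)$ is not constant on $Y_A$. Fix Bob's state. Each of the at most $q$ points of $Q_B$ is then hit with probability below $1/M$.

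Now suppose $Q_A\cap Q_B=\emptyset$. The Answer step samples $R$ faithfully unless one of two errors occurs.

*The first error is that rule 1 does not apply, but the point lies in $P$ or was queried earlier in the completion.* There are at most $|P|+2T\le2T^6$ candidates. By (i), this has probability at most $4T^{-3}$.

*The second error is that rule 2, 3 or 4 applies, and the point is in the set of a party who was not asked.* Under rules 3 and 4, claim (ii) bounds its probability by $2(q+1)/M$. Under rule 2, the conditional probability of this error together with $G_A\cap G_B$ is at most $\min\{p_A,p_B\}$. By independence,
$$p_Ap_B=\Pr[G_A,\ G_B,\ z\in Q_A\cap Q_B\mid\text{transcript so far}].$$
Set $p_A=p_B=0$ when rule 2 is not used. Lemma 3 and Jensen's inequality give
$$\mathbb E\min\{p_A,p_B\}\le\sqrt{\mathbb E[p_Ap_B]}\le T^{-2}.$$

Summing over $2T$ queries, the probability that $G_A\cap G_B$ holds and some error occurs is at most $4/T$.

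It remains to bound aborts. While the two executions agree, Lemma 2 bounds the probability of too many imports by $2/T$. Each import raises $\dim Y_A+\dim Y_B$ by one, and each successful test lowers it by one. So at most $r$ tests succeed. Every test succeeds with conditional probability at least $1/M$, so the expected number of tests is at most $rM\le T^{10}$. There are at most $4T$ import questions. By Markov's inequality, the question limit is reached with probability at most $1/T$.

Together with Lemma 3, the total is at most $0.02+9/T+T^{-4}<0.03$. □

### 6.4 A Short List of Plaintexts

**Lemma 5.** *There is a function $\mathcal L$, whose values are sets of at most $T^{25r}$ plaintexts, such that*
$$\Pr[x\in\mathcal L(t,W,S,V_t)]\ge0.92.$$

*Proof.* For a finished transcript $\Theta$, let $s(\Theta)$ be the output of $\mathsf{AggrDec}$ minus the $n-2$ known plaintexts. Let $\hat x(\Theta)$ be a most likely value of $x$ given $\Theta$. Since $x$ and $y$ are independent given $\Theta$,
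$$\Pr[x+y=s(\Theta)\mid\Theta]\le\Pr[x=\hat x(\Theta)\mid\Theta].$$
By correctness and Lemmas 1 and 4, the conversation finishes with $x+y=s(\Theta)$ with probability at least $0.95$. It therefore finishes with $x=\hat x(\Theta)$ with probability at least $0.95$.

The tuple $(t,W,S,V_t)$ determines $\mathcal P$, the ciphertexts, the public coins and all oracle answers in the completion. Let $\mathcal L$ be the set of values $\hat x(\Theta)$ over all finished transcripts that agree with this tuple. Another use of Lemma 4 shows that $x\in\mathcal L$ with probability at least $0.92$ in the round itself.

We now count those transcripts. Each question is determined by the preceding transcript, so only the yes/no answers and the component names remain to be specified. There are fewer than $T^{12}$ questions and at most $2r$ yes answers. This leaves at most $T^{24r}$ choices for the positions of the yes answers.

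Fix these positions. The remaining possibilities form a tree that branches only when a component is named. Give the branch from $Y$ to a component $Y'$ the weight $\deg Y'/(2\deg Y)$. By Fact 1, the weights leaving a node sum to at most 1. Along a path to a finished transcript, the product of the weights telescopes to at least $2^{-r}\deg Y_A\deg Y_B\ge2^{-r}$. Hence there are at most $2^r$ such paths, and $|\mathcal L|\le2^rT^{24r}\le T^{25r}$. □

### 6.5 The Attack

Computing $\mathcal L$ takes no oracle queries, but it uses the secret $S$. We now show that earlier periods supply an adequate substitute.

*Proof of Theorem 1.* Let $O_t$ consist of $V_t$ and the two honest plaintexts of round $t$. In the symbolic experiment, the chain rule gives
$$\sum_{t=1}^{\tau}I(S;O_t\mid W,O_1,\dots,O_{t-1})\le2\kappa T^3.$$
The average term is at most $2/T^2$. Draw $S'$ afresh from the conditional distribution of $S$ given $(W,O_1,\dots,O_{t-1})$. By the inequalities of Pinsker and Jensen, for uniform $t$, the tuples $(t,W,S,O_t)$ and $(t,W,S',O_t)$ are within statistical distance $1/T$. Thus
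$$\Pr[x\in\mathcal L(t,W,S',V_t)]\ge0.92-1/T.$$

The adversary chooses $W$ and a uniform $t\in[\tau]$, and leaves participants $n$ and $j$ honest. It performs the warm-ups of participants $1,\dots,j-1$, carries out rounds $1,\dots,t-1$ using encryption queries, and samples $S'$. It then draws a uniform pair from $\mathcal D^2$, draws a second pair uniformly among those with the same sum, and submits both. It carries out round $t$ with the challenge ciphertexts and computes $\mathcal L(t,W,S',V_t)$. If exactly one pair has its first coordinate in the list, it names that pair.

The two pairs are exchangeable, so the encrypted pair $(x,y)$ is uniform in $\mathcal D^2$. Given the sum $s$, the other pair $(x',y')$ is independent of the list and uniform among the $n_s$ pairs with that sum. Hence
$$\Pr[x'\in\mathcal L]\le\sum_{s\in\mathcal D+\mathcal D}\frac{n_s}{|\mathcal D|^2}\cdot\frac{T^{25r}}{n_s}=T^{25r}2^{-m}\le\frac18 .$$
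By Lemma 1, the adversary wins the real game with probability at least $0.92-2/T-1/8>3/4$. □

## 7 Extensions and Variants

**Multilinear maps.** Theorem 1 holds unchanged for generic multilinear maps of degree $d\le T$. Test polynomials of degree $d$ and use the weights $\deg Y'/(d\deg Y)$. The factor $2^r$ becomes $d^r\le T^r$, and the larger collision probability in Lemma 1 is still below $1/T$.

**More honest participants.** Suppose the adversary must leave $2h$ participants honest, where $h$ divides $n$. Merge participants into blocks of size $h$, and let all but one member of each block encrypt a fixed value. Theorem 1 then applies with $n/h$, $hq$ and $hB$ in place of $n$, $q$ and $B$.

**Short keys.** The restriction on $q$ cannot be replaced by a restriction on key length. With a pairing, each participant can derive all its pairwise keys from a constant number of group elements [19]. This gives rate one with short keys and $O(n)$ queries.

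**Products.** Shi *et al.* observe that their scheme multiplies arbitrary group elements without a discrete logarithm. This is consistent with Theorem 1. In that variant the plaintexts are labels and their group law is supplied by the oracle, whereas our plaintext group is fixed in advance.

## 8 Open Research Challenges

**The leading constant.** The scheme of [20] carries about $2\log T$ bits per group element when $T$ is much larger than $n$. We do not know whether the constant 2 is optimal.

**Dense encodings.** Our proof uses the fact that a guessed string is rarely a label. We have not treated models in which most strings encode group elements.

**A single large integer.** Our matching construction sums vectors. Applying it to the digits of an integer reveals the separate digit sums, which aggregator obliviousness forbids. The optimal ciphertext length for one large integer may exceed our lower bound.

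**Stateful participants.** Our model follows [20] in making encryption stateless. It remains open whether the bound holds for stateful participants whose queries are counted on average over time.

## A Proofs of the Generic-Group Lemmas

**Proof of Lemma 1.** Let $Q:=\kappa T^{12}$. Run the symbolic experiment and then give the indeterminates uniform values in $\mathbb Z_p$. Assign each touched group point's label to its value, and extend these assignments to random injections. This is the usual lazy simulation of generic groups [21]. It agrees with the real experiment unless one of three events occurs.

1. *Two distinct touched points of one group receive the same value.* Their difference has degree at most 2. By the Schwartz-Zippel lemma and a union bound, this has probability at most $Q^2/p$.

2. *Two of the at most $2Q$ independently drawn group labels and group dummies coincide.* This has probability at most $2Q^2/2^w$.

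3. *A rejected string is a valid label.* Fix a run and a string that it submits. Until that moment, the run is determined by coins, plaintexts, dummies, and the values of $R$ whose true labels appear in the dictionaries available to it. For a rehearsal of $u$, these are the values on $P_u$. All other values of $R$ remain uniform. A rejected string is therefore the label of some other touched point with probability at most $Q/2^w$. It is the label of an untouched element with probability at most $2p/2^w$. At most $2Q$ strings are submitted.

Since $2^w\ge p^2$ and $p\ge\kappa^2T^{26}$, the total is at most $4Q^2/p\le1/T$. □

**Proof of Lemma 2.** Every import is a label returned to one of the two honest runs, so there are at most $2q$ imports. It remains to prove the bound $r_0:=\lfloor16B/w\rfloor$.

Work with the real oracles. Replace the two honest ciphertexts by any fixed pair of $B$-bit strings, and execute only $\mathsf{Setup}$ and the completion step. Call a submitted string *new* if it has not yet occurred in this execution as an input or an answer for its group. Given the history, a new string is valid with probability at most $p/(2^w-9T)\le2p/2^w$.

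The algorithm $\mathsf{AggrDec}$ submits at most $2T$ strings. So it submits more than $r_0$ valid new strings with probability at most
$$(4Tp/2^w)^{r_0+1}\le2^{-(r_0+1)w/4},$$
where we used $p\le2^{w/2}$ and $4T\le2^{w/4}$. Moreover,
$$(r_0+1)w/4\ \ge\ \max\{4B,\,w/4\}\ \ge\ 2B+w/8 .$$
A union bound over all $2^{2B}$ pairs bounds the probability for the actual ciphertexts by $2^{-w/8}\le1/T$. Outside the exceptional event of Lemma 1, every import is a valid new string. The total probability is therefore at most $2/T$. □
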